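# On the Parallel I/O Cost of Perfect Speedup: Memory Penalties for Classical Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical LU factorization of an $N\times N$ matrix on $P$ processors with $M$ words each communicates at least $\frac23N^3/(P\sqrt M)$ words per processor, to leading order. The COnfLUX algorithm has constant $1$, and its authors regard the loss caused by the shrinking trailing matrix as unavoidable. We determine how much loss is necessary for classical schedules that do not recompute and have perfect speedup. The total memory is $c$ times the input size, for a fixed $c>1$, and both $P$ and $N/P$ tend to infinity.

In this setting the constant $2/3$ is never attained. For large $c$, the optimal constant exceeds it by $(1+o(1))/(81c^3)$ without pivoting and by $(1+o(1))/(60c)$ with partial pivoting. For right-looking schedules we find the exact constant for every $c$, and it tends to $1$ as $c\to1$. Outside that class, a randomized schedule with partial pivoting has constant below $\pi/4$ for every $c>1$. For Cholesky factorization, the optimal constant exceeds the sequential optimum $1/(3\sqrt2)$ by $\Theta(1/c)$.

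## 1 Introduction

Parallel I/O lower bounds for matrix factorizations are usually sequential bounds divided by $P$. Kwasniewski et al. [1] obtain the constant $2/3$ for LU in this way, and report the constant $1$ for their algorithm COnfLUX. In their Section 7.4 they explain the gap: as elimination proceeds, each processor works on a smaller part of its memory. They state that this cannot be avoided once the matrix fits into the combined memory, although a sequential machine attains the bound.

This explanation suggests a lower bound of a new kind. Finished entries must be stored somewhere. If every processor is computing, they displace data that could have been reused. We turn this observation into lower bounds and construct schedules that show how small the effect can be made. Our contributions are:

- A parallel lower bound that charges for stored entries while they are underused. Under perfect speedup and bounded replication, it strictly improves the known constants for LU [1, 2] and Cholesky [3].
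- LU schedules that keep finished factors in use by postponing updates. With arbitrarily little spare memory, they reduce the $N^2/\sqrt P$ words of the 2D block-cyclic algorithm to at most $\frac\pi4N^2/\sqrt P$.
- The exact leading term of the penalty for large $c$, with and without pivoting. In particular, pivoting increases the optimal constant for every $c\ge16$.

Theorem 1 states the results precisely.

## 2 Background

### 2.1 Input Programs

LU factorization consists of the *updates* $(i,j,k)$ with $k<\min(i,j)$. Such an update has *index* $k$. It multiplies the final values of its *operands* $(i,k)$ and $(k,j)$, and subtracts the product from its *target* $(i,j)$. These three positions *take part* in the update. A position can be made *final* once all its updates have been summed. If $i>j$, this includes a division by the final value of $(j,j)$.

Cholesky factorization has the updates with $k<j\le i$, and their operands are $(i,k)$ and $(j,k)$.

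Each update is executed exactly once. Sums may be associated in any order.

### 2.2 Machine Model

Each of $P$ processors stores at most $M$ words. A word is a partial sum or the final value of one position. Initially, each input entry is a partial sum in one memory.

In one *step*, each processor may execute one update whose operands it holds. The result goes into a local partial sum of the target or starts a new one. Between steps, any number of the following moves are allowed:

1. **Transfer:** move a partial sum, or copy a final value, to another processor.
2. **Local move:** add two partial sums of one position, make a position final, or delete a copy of a final value other than the last one.

Let $V$ be the number of transfers. The *constant* of a schedule is $V\sqrt M/N^3$, which is the average communication per processor in units of $N^3/(P\sqrt M)$. Our upper bounds also hold for the maximum number of words that any processor receives.

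We fix $c>1$ and any sequence of instances with $P\to\infty$, $N/P\to\infty$ and $PM/N^2\to c$. For Cholesky, whose input is half as large, we require $2PM/N^2\to c$ instead.

**Perfect speedup** means that the number of steps is $(1+o(1))/P$ times the number of updates. The cost model of COnfLUX has this property. The assumption cannot be dropped from our lower bounds, since otherwise one processor could run the sequential algorithm and use the others as slow memory.

### 2.3 Classes of Schedules

We number the rows in pivot order. For some panel width $v=o(N)$, a schedule is

- *right-looking* if every update of index $k$ comes after all updates of index at most $k-v$;
- *pivoting* if every update of index $k$ comes after all updates with targets in columns $1,\dots,k-v$.

Partial pivoting and tournament pivoting both impose the second condition.

Let $\kappa_{\rm LU}(c)$ be the infimum, over sequences of LU schedules with perfect speedup, of the upper limit of the constant. Define $\kappa_{\rm RL}$, $\kappa_{\rm piv}$ and $\kappa_{\rm Ch}$ likewise for right-looking LU, pivoting LU and Cholesky. Expansions in $c$ are taken after the limit in $N$ and $P$.

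**Theorem 1.** *In this model, the following hold for every $c>1$.*

*(a) The right-looking constant is*
$$\kappa_{\rm RL}(c)=R(c):=c-(c-1)\sqrt c\,\operatorname{artanh}(c^{-1/2}).$$
*It tends to $1$ as $c\to1$ and equals $\frac23+\frac2{15c}+O(c^{-2})$.*

*(b) With pivoting,*
$$\int_0^1\frac{2(1-s)^2\,ds}{\sqrt{1-s^2/(2c)}}\ \le\ \kappa_{\rm piv}(c)\ \le\ \int_0^1\frac{(1-s^2)\,ds}{\sqrt{1-s^2/c}}\ <\ \frac\pi4,$$
$$\kappa_{\rm piv}(c)=\frac23+\frac{1+O(c^{-1/4})}{60c}.$$
*The lower bounds hold even if the pivots are known in advance. The upper bounds are achieved without that knowledge, by partial pivoting in exact arithmetic, with probability $1-o(1)$ on each nonsingular input.*

*(c) Without pivoting, $\kappa_{\rm LU}(c)\ge\frac23+\frac1{4000c^3}$ and*
$$\kappa_{\rm LU}(c)=\frac23+\frac{1+O(c^{-1/4})}{81c^3}.$$
*If $c\ge16$, then $\kappa_{\rm LU}(c)<\kappa_{\rm piv}(c)$.*

*(d) For an absolute constant $b>0$,*
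$$\frac1{3\sqrt2}+\frac bc\ \le\ \kappa_{\rm Ch}(c)\ \le\ \frac{R(c)}{2\sqrt2}.$$
*The upper bound is optimal among right-looking Cholesky schedules.*

| | $c\to1$ | $c=2$ | $c=4$ |
|---|---|---|---|
| Lower bound of [1] | 0.667 | 0.667 | 0.667 |
| Pivoting, new lower bound | 0.685 | 0.675 | 0.670 |
| Pivoting, new upper bound | 0.786 | 0.708 | 0.685 |
| Right-looking optimum | 1 | 0.754 | 0.704 |
| COnfLUX [1] | 1 | 1 | 1 |

*Table 1: Leading constants for LU factorization.*

## 3 General Lower Bounds with Underused Memory

Each position has two *variables*: its accumulator, represented by partial sums, and its final value. A *residency* is a maximal period during which one processor holds a word of one variable.

Every residency of an accumulator ends with a transfer, except the one in which the position becomes final. Every residency of a final value begins with a transfer, again with one exception. An LU schedule therefore has at most $V+2N^2$ residencies.

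Define $\chi(z)=1-z+z\ln z$ on $[0,1]$, and $\chi(z)=0$ for $z\ge1$. This function is convex and nonincreasing, and $\chi(0)=1$.

**Lemma 1.** *Cut an LU schedule into consecutive windows, where window $w$ has at most $d_w^3$ steps. Suppose it contains $f_w$ updates, and position $e$ takes part in $n_{e,w}$ of them. Then*
$$V+2N^2\ \ge\ \sum_w\Big(\frac{3f_w}{d_w}-PM+\sum_e\chi\Big(\frac{n_{e,w}}{d_w}\Big)\Big).$$

**Intuition.** *The usual argument grants $PM$ free words at the start of each window. A position that is hardly used in the window occupies one of them and wastes it.*

*Proof.* Fix a processor and a window, and write $d=d_w$. Suppose the processor executes $f\le d^3$ updates, and variable $u$ occurs in $n_u$ of them.

Choose one of these updates $(i,j,k)$ uniformly at random. Shearer's inequality [4] gives
$$H(i,j)+H(i,k)+H(k,j)\ge2\ln f.$$
The three pairs range over disjoint sets of variables, so this says
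$$\sum_un_u\ln n_u\le f\ln f\le3f\ln d .$$
Splitting the variables into their residencies can only decrease the left side, so we now let $u$ range over residencies. We have $\sum n_u=3f$, and $1-\chi(z)\ge z(1-\ln z)$ for all $z\ge0$. Hence
$$\sum_u\big(1-\chi(n_u/d)\big)\ge 3f/d .$$

Sum this over the processors. A residency that begins inside the window contributes at most $1$. At most $PM$ residencies exist when the window starts, and each position $e$ has at least one of them, with $n_u\le n_{e,w}$. These contribute at most $PM-\sum_e\chi(n_{e,w}/d)$ in total. Summing over the windows and counting residencies proves the lemma. ∎

**Lemma 2.** *Let $D:[0,1]\to[0,1]$ be continuous and nondecreasing. Suppose that, once an update of index $k$ has been executed, at least $(D(k/N)-o(1))N^2$ positions take part in no later update. Under perfect speedup, the constant is at least*
$$\int_0^1\frac{2(1-s)^2\,ds}{\sqrt{1-D(s)/c}}-o(1).$$

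*Proof.* After $tN^3/P$ steps, $(t-o(1))N^3$ updates have been executed. Define $s=s(t)$ by $t=(1-(1-s)^3)/3$, and put $s=1$ for $t\ge1/3$. There are $tN^3+O(N^2)$ updates of index at most $sN$ when $t\le1/3$. So some executed update has index at least $(s-o(1))N$.

Give a window that starts at this time $d_w^3$ steps, where $d_w=\lfloor\sqrt{M(1-D(s)/c)}\rfloor$. Its term in Lemma 1 is at least $3f_w/d_w-(1+o(1))Pd_w^2$.

Perfect speedup gives $\sum_w(Pd_w^3-f_w)=o(N^3)$. Also $d_w=\Theta(\sqrt M)$ and $N^2=o(N^3/\sqrt M)$. Therefore
$$V\ge(2-o(1))\sum_w\frac{Pd_w^3}{d_w}.$$
Each window advances $t$ by $Pd_w^3/N^3=O(P^{-1/2})$, so the right side is a Riemann sum. Substituting $dt=(1-s)^2ds$ gives the claim. ∎

## 4 I/O Lower Bounds for the Factorizations

### 4.1 Right-Looking and Pivoting LU

In a right-looking schedule, after an update of index $k$, no position with $\min(i,j)\le k-v$ is used again. Lemma 2 with $D(s)=1-(1-s)^2$ gives
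$$\kappa_{\rm RL}(c)\ge\int_0^1\frac{2\sqrt c\,x^2\,dx}{\sqrt{c-1+x^2}}=R(c).$$

A position above the diagonal takes part only in updates whose target lies in its own column. Pivoting schedules therefore satisfy Lemma 2 with $D(s)=s^2/2$. This gives the first integral in Theorem 1(b). Since $(1-z)^{-1/2}\ge1+z/2$, it follows that
$$\kappa_{\rm piv}(c)\ge\frac23+\frac1{60c}.\tag{1}$$

### 4.2 LU without Pivoting

Here a single postponed row and column can keep almost every entry needed until the end. We therefore measure how often entries are used.

**Lemma 3.** *We have $\kappa_{\rm LU}(c)\ge\frac23+\frac1{4000c^3}$ and $\kappa_{\rm LU}(c)\ge\frac23+\frac{1-O(c^{-1/4})}{81c^3}$.*

**Intuition.** *The top-left corner stays busy only if many rows or columns are postponed. The entries of those rows and columns are then underused while they wait.*

*Proof.* Use $d=\lfloor\sqrt M\rfloor$ in every window. Let a clock $\theta$ advance by $d/N$ per window. It stops at $T+o(1)$, where $T=1/(3c)$. During window $w$, put $z_e(\theta)=n_{e,w}/d$. The integral of $z_e$ over a set of windows is then the number of their updates in which $e$ takes part, divided by $N$.

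By Lemma 1, the constant is at least $\frac23+I-o(1)$, where
$$I=N^{-2}\sum_e\int\chi(z_e(\theta))\,d\theta .$$
We suppress $o(1)$ terms below; they are uniform in the index $r$.

Write $I=\iota T^3$. We may assume $\iota\le1/3$. Let $\varepsilon$ be $1/2$ or $c^{-1/4}$, and put $T'=(1-\varepsilon)T$. For an index $r=xN$ with $x<T'$, consider the window boundary at $\theta=x+\varepsilon T$. Call column $j>r$ *late* if $(r,j)$ is not final at this moment. Call row $i>r$ late if $(i,r)$ is not final.

*Few rows and columns are late.* In a late column $j$, no position $(i,j)$ with $i\ge r$ is final. Each of these positions has taken part in fewer than $r$ updates so far, and there are at least $2N/3$ of them. By Jensen's inequality and $\chi(z)\ge(1-z)^2/2$ on $[0,1]$, each satisfies
$$\int_0^\theta\chi(z_e)\ge\theta\,\chi(x/\theta)\ge\varepsilon^2T/2.$$
Hence at most $\rho N$ columns are late, where
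$$\rho=\frac{3I}{\varepsilon^2T}=\frac{3\iota T^2}{\varepsilon^2}<\frac23 .$$
The same bound holds for rows.

*The corner is underused afterwards.* Some column $j>r$ and some row $i>r$ are not late. Thus $(r,k)$ and $(k,r)$ are final for all $k\le r$. For $k<r$, position $(r,k)$ can still take part only in updates $(r,j,k)$ with $j$ late. Similarly, $(k,r)$ can take part only in updates for late rows.

The remaining clock time is $L=T'-x$. By Jensen's inequality and $\chi(z)\ge1-2\sqrt z$, each of these $2(r-1)$ positions satisfies
$$\int\chi(z_e)\ge L\,\chi(\rho/L)\ge L-2\sqrt{\rho L}.$$
Different values of $r$ give disjoint sets of positions. Therefore
$$I\ge\int_0^{T'}2x\Big(T'-x-2\sqrt{\rho(T'-x)}\Big)dx=\frac{T'^3}3-\frac{16}{15}\sqrt\rho\;T'^{5/2}.$$
Dividing by $T^3$ gives
$$\iota+\frac{16(1-\varepsilon)^{5/2}}{15\,\varepsilon}\sqrt{\frac\iota c}\ \ge\ \frac{(1-\varepsilon)^3}3 .$$

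For $\varepsilon=1/2$ this implies $\iota+0.38\sqrt\iota\ge1/24$, so $\iota>1/144$. For $\varepsilon=c^{-1/4}$ it implies $\iota\ge\frac13-O(c^{-1/4})$. Both claims follow from $T^3=1/(27c^3)$. ∎

### 4.3 Cholesky Factorization

We *mirror* a Cholesky schedule as follows. Replace each word for an off-diagonal position $(i,j)$ by words for $(i,j)$ and $(j,i)$. Replace each step by two steps, which execute $(i,j,k)$ and, if it is different, $(j,i,k)$.

The result is an LU schedule with perfect speedup, memory $2M$, the same $c$, and at most $2V$ transfers. Its constant $\kappa'$ is at most $2\sqrt2$ times the original constant. Section 4.1 therefore gives the lower bound $R(c)/(2\sqrt2)$ for right-looking Cholesky.

For general schedules we use the following stability theorem.

**Theorem (Ellis, Friedgut, Kindler and Yehudayoff [5, Corollary 3]).** *Let a finite set $S\subset\mathbb Z^3$ have two-dimensional coordinate projections of sizes $a_1,a_2,a_3$. If $|S|\ge(1-\varepsilon)\sqrt{a_1a_2a_3}$, then some Cartesian product $B$ of three finite sets satisfies $|S\triangle B|=O(\varepsilon|S|)$, with an absolute implied constant.*

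**Lemma 4.** *A mirrored schedule satisfies $\kappa'\ge\frac23+\frac{b'}c-o(1)$ for an absolute constant $b'>0$.*

**Intuition.** *An efficient symmetric computation keeps accumulators in memory and streams final values past them. Storing final values is wasteful even when they are in use.*

*Proof.* Let $d$ be the largest even integer with $d^2\le2M$. Place a checkpoint every $d^3/2$ steps, and consider all windows of $d^3$ steps that begin at a checkpoint. For a processor and a window, let $S$ be the set of executed updates and $\nu$ the number of residencies that meet the window. Define the *slack* as
$$\frac{\nu-3|S|/d}{d^2}+\Big(1-\frac{|S|}{d^3}\Big).$$
Both terms are nonnegative, because the Loomis–Whitney inequality gives $\nu\ge3|S|^{2/3}$.

The windows form two partitions of time, each into $K\sim N^3/(3Pd^3)$ parts. In each partition, $\sum\nu$ is at most the number of residencies plus $(1+o(1))KPd^2$. So the average slack is at most $3\kappa'-2+o(1)$.

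Fix a processor and a checkpoint. Let $S_-,S_0,S_+$ belong to the windows that end at, are centred on, and begin at this checkpoint. Let $\sigma$ be the sum of their slacks. We claim that the processor holds $O(\sigma d^2)$ distinct final values at the checkpoint. Since its memory is $O(d^2)$, we may assume that $\sigma$ is smaller than a suitable absolute constant.

*Each window is nearly a cube.* Each of the three sets has at least $(1-\sigma)d^3$ points, and its projections have total size at most $\nu\le(3+\sigma)d^2$. By the stability theorem, it differs from a product set in $O(\sigma d^3)$ points.

The sets are symmetric in $i$ and $j$. Intersecting each product with its mirror image therefore gives equally good approximations $B_*=X_*\times X_*\times Y_*$, for $*\in\{-,0,+\}$. The projections of $S_*$ cover all but an $O(\sigma)$ fraction of each face of $B_*$. So $B_*$ has volume $(1\pm O(\sigma))d^3$, and its three faces have total size at most $(3+O(\sigma))d^2$. This forces $|X_*|,|Y_*|\in[0.99d,1.01d]$.

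*The outer cubes share many rows.* The sets $B_-$ and $B_+$ cover $B_0$ up to $O(\sigma d^3)$ points. Each of them covers at most $(\frac12+O(\sigma))d^3$ points of $B_0$.

Points of $B_0$ with $i\notin X_-$ and $j\notin X_+$ are uncovered. So one of $X_0\setminus X_-$ and $X_0\setminus X_+$, say the first, has size $O(\sqrt\sigma d)$. Since $B_-$ covers only about half of $B_0$ at most, we get $|Y_0\setminus Y_-|\ge d/3$. Points with $k\notin Y_-$ and $i\notin X_+$ are also uncovered, so $|X_0\setminus X_+|=O(\sigma d)$. Thus $|X_-\cap X_+|\ge d/2$.

*They share few final values.* The sets $S_-$ and $S_+$ are disjoint, so $|Y_-\cap Y_+|=O(\sigma d)$. By Loomis–Whitney, $S_\pm\cap B_\pm$ uses at least $(3-O(\sigma))d^2$ variables. That is all but $O(\sigma d^2)$ of the variables present in its window.

A final value held at the checkpoint is present in both outer windows. With $O(\sigma d^2)$ exceptions, its smaller index therefore lies in $Y_-\cap Y_+$ and its larger index in $X_+$. This proves the claim.

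Each update has two operands, and each final value serves at most $N$ updates. Throughout the second half of the schedule, at least $(\frac13-o(1))N^2$ positions are therefore final, and each is stored somewhere. Averaged over processors and checkpoints, a processor holds $\Omega(N^2/P)=\Omega(d^2/c)$ final values. The average slack is thus $\Omega(1/c)$. ∎

Dividing by $2\sqrt2$ gives the lower bound in Theorem 1(d).

## 5 Factorization Schedules That Reuse Finished Factors

We now scale indices to $[0,1]$. We measure *area* in units of $N^2$, *work* in units of $N^3$ updates, and *time* in units of $N^3/P$ steps. *Cost* is the maximum number of words received by a processor, in units of $N^3/(P\sqrt M)\sim N^2/\sqrt{cP}$.

The matrix is divided into $n\times n$ blocks. The number $n$ and all other parameters are held fixed while $P\to\infty$.

### 5.1 Computation Routines

**Changing the layout.** We first merge duplicate accumulators and delete duplicate final values. We then move the remaining words along paths and cycles, using $O(1)$ spare words per processor. Finally, we make the new copies. Each processor receives $O(M)$ words, so a change of layout costs $O(P^{-1/2})=o(1)$.

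**Sweeps.** A sweep applies at most one rank-one update, possibly masked, to each block in a set of area $A$. It also finalizes at most one row and one column of each of these blocks.

Give the blocks equal square processor grids, and spread the rest of the matrix evenly. Each processor holds a square of side $a\sim N\sqrt{A/P}$. A sweep takes $O(a^2)$ steps and $O(a)$ words per processor, including a pivot search. Hence
$$\ell N\text{ successive sweeps take time }O(A\ell)\text{ and cost }O(\sqrt A\,\ell).\tag{2}$$

**Stages.** A stage executes rational *portions* of block products whose operands are final. Each portion has a *host*, which is one of its three blocks. The *load* of a block is $1/n$ times the sum of the portions it hosts.

To define portions, divide every block into $g\times g$ tiles. Group the $g^3$ tile products of a block product into $g$ classes, according to the sum of their three indices modulo $g$. Each class uses every tile of the three blocks exactly once. A portion $\varphi$ consists of $g\varphi$ classes.

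**Lemma 5.** *Suppose a stage has work $W>0$, and all blocks outside a set of area $D$ have load greater than $W/(c-D)$. For every $\eta>0$ and every sufficiently large and divisible $g$, the stage can be executed in time at most $W+\eta$ and at cost at most*
$$\frac{2W}{\sqrt{1-D/c}}+\eta .$$

**Intuition.** *Hosts stay in place while the other data are streamed. Only the blocks that host too little work reduce the useful memory.*

*Proof.* Choose a rational $\tau$ slightly above $W/(c-D)$ and below the stated loads. Put $q=gn\tau$. List the tile products host by host, and deal them cyclically into $q$ rounds. Each round gets at most $m=\lceil(gn)^2W/\tau\rceil$ products. Every tile outside the exceptional set hosts at least $q$ products, so it is a host in every round.

In a round, give each product a square grid of $(1-o(1))P/m$ processors. This grid holds a copy of the host tile, in squares of side $a\sim\frac N{gn}\sqrt{m/P}$. Additional copies of an accumulator start empty. Tiles that are not hosts are spread evenly. The memory is balanced, and it holds at most $m+D(gn)^2<c(gn)^2$ tiles. This leaves room for buffers of size $O(a)$.

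Now stream the $N/(gn)$ values of the third index. For each value, a processor executes $a^2$ updates and receives at most $2a$ words:

- If the host is the target, it receives $a$ words of each operand.
- If the host is an operand, it receives $a$ words of the other operand and $a$ partial sums from its neighbour in the grid. The completed sums are added to the stored target, which takes only $O(M)$ words per processor and round.

Over all rounds, a processor receives $(2+o(1))\,qaN/(gn)$ words. For large $g$, this approaches $2\sqrt{W\tau}\,N^2/\sqrt P$, and the time approaches $W$. ∎

### 5.2 Fronts

Each position $(i,j)$ belongs to a *line* $y$. We use either the *column rule* $y=j$ or the *hook rule* $y=\max(i,j)$.

A *front* is a function $p(y,s)\ge0$, defined for $0\le s\le y\le1$ and $s<1$. It describes how far line $y$ is finished when the diagonal has reached $s$. We require that $p(s,s)=s$, that $p$ is nondecreasing in $s$ and nonincreasing in $y$, and that it is piecewise smooth and Lipschitz for $s$ bounded away from $1$. We write $\dot p=\partial p/\partial s$.

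Fix a small cutoff $\zeta$ and a small $\delta$ with $1/\delta$ an integer. Put $n=\delta^{-2}$ and $s_t=t\delta$, and name each block by its largest indices. Let $p_{-1}=p_0=0$, and for $t\ge1$ let
$$p_t(y)=y\quad\text{if }y\le s_t,\qquad p_t(y)=p(y,s_{t-1})\quad\text{if }y>s_t .$$

In *state* $t$, a block $(i,j)$ on line $y$ is final exactly when $\min(i,j)\le p_t(y)$. A block product $(i,j,k)$ with target on line $y$ is *open* if
$$k\le p_t(y)<\min(i,j).$$
Its operands lie on lines between $k$ and $y$, so they are final by the monotonicity of $p$. Its *long* operand is $(i,k)$ if $i\ge j$, and $(k,j)$ otherwise. The other operand is *short*.

**Algorithm 1.** The parameters are rationals $\alpha,\beta,\gamma\ge0$ with sum at most $1$. For $t=0,1,\dots$, while $s_{t+1}\le1-\zeta$:

1. Execute one stage, with the following portions of each open product.
   - If the product has just opened: portion $\alpha$, hosted by the target.
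   - In every iteration: portion $\gamma\delta$, hosted by the long operand.
   - If the product *closes*, meaning $\min(i,j)\le p_{t+1}(y)$: portion $\beta$, hosted by the short operand, and all the rest, hosted by the long operand.
2. Reach state $t+1$ by sweeps.

After the loop, finish the factorization by sweeps.

In step 2, the blocks to be finalized have area $O(\delta)$, and they lack only updates with $k>p_t(y)$. Lines beyond $s_{t+1}$ need independent triangular solves of length $O(\delta N)$, whose triangular factors are already final. Lines in $(s_t,s_{t+1}]$ need ordinary elimination over $k\in(s_t-O(\delta),s_{t+1}]$. By (2), all executions of step 2 together take time $O(\delta)$ and cost $O(\sqrt\delta)$, for fixed $\zeta$.

The final sweeps cover area $O(\zeta)$. They take time $O(\zeta)$ and cost $O(\sqrt\zeta)$.

**Profiles.** Continuous functions $(\omega,\lambda,D)$ on $[0,1]$, with $0\le D\le1$, form a *profile* if the following hold as $\delta\to0$, uniformly for $\zeta\le s_t\le1-\zeta$:

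- Stage $t$ has work at most $(\omega(s_t)+o(1))\delta$.
- All blocks outside a set of area $D(s_t)+o(1)$ have load at least $(\lambda(s_t)-o(1))\delta$.

**Lemma 6.** *If a profile satisfies $\lambda>\omega/(c-D)$, then Algorithm 1 yields schedules with perfect speedup and cost at most*
$$\frac23+2\int_0^1\omega(s)\Big(\frac1{\sqrt{1-D(s)/c}}-1\Big)ds+o(1).$$

*Proof.* Apply Lemma 5 to every nonempty stage. The stages with $s_t<\zeta$ have total work at most $\zeta$, and for them we take $D=1$. All stages together have work at most $1/3$, which accounts for the term $2/3$. The remaining cost is bounded by a Riemann sum for the integral.

Let $\eta\to0$, then $\delta\to0$, then $\zeta\to0$. The time tends to $1/3$, and the cost of the sweeps vanishes. Letting the parameters vary slowly enough with the instance gives the required sequence. ∎

**Note.** Below, a *rate* is work or load divided by $\delta$. A load counts the blocks in an interval, such as the one swept by $p(y,\cdot)$ in one iteration. Replacing this count by the interval's length changes it by $O(1/n)=o(\delta)$. Rates are therefore given by derivatives, except in strips of area $o(1)$ along the diagonal and the boundaries of the regions considered. We add these strips to the exceptional set.

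### 5.3 Pivoting

Under the column rule, step 2 eliminates complete columns in order. It can therefore perform partial pivoting, using row masks as in [1]. Different rows may have received different portions, however, and the pivot order is not known in advance. We handle this for $\gamma=0$, which is the only case we need.

Give each row an independent uniform colour in $\mathbb Z_g$, and let the colours define the tile rows within each block row. Use the same classes for every portion $\alpha$. Then the updates received by a row that is not yet a pivot depend only on its colour. After each panel, we may therefore place the new pivot rows in order and spread the other rows of each colour evenly over the remaining block rows.

In exact arithmetic with fixed tie-breaking, the pivot order depends only on the input. By Chebyshev's inequality, with probability $1-o(1)$, each of the $n$ groups of $N/n$ consecutive pivot rows contains $(1+o(1))N/(gn)$ rows of each colour. All tile sizes, and hence all our bounds, then hold up to a factor $1+o(1)$. The row bookkeeping takes $O(N)=o(M)$ words.

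### 5.4 I/O Cost with Pivoting

The three schedules in this section use the column rule and $\gamma=0$.

**Right-looking.** Take $p=s$, $\alpha=1$ and $\beta=0$. A profile is
$$\omega=(1-s)^2,\qquad\lambda=1,\qquad D=1-(1-s)^2.$$
The schedule is right-looking with $v=O(\delta N)$, and Lemma 6 gives the cost $R(c)$. This completes Theorem 1(a).

**Postponing half of each product.** Take $p=s$, $\alpha=\frac12$ and $\beta=0$. Products open at rate $(1-s)^2$ and close at rate $2s(1-s)$.

Every trailing block hosts at rate $\frac12$. So does every block of $L$ below row $s$, for the next column panel, and every block of $U$ to the right of column $s$, for the next row panel. Thus
$$\omega=\tfrac12(1-s^2),\qquad\lambda=\tfrac12,\qquad D=s^2 .$$
Lemma 6 gives the second integral in Theorem 1(b). This integral is less than $\int_0^1\sqrt{1-s^2}\,ds=\pi/4$.

**Letting a few columns lag.** For large $c$, put $\varepsilon=1/\lfloor c^{1/4}\rfloor$, $\alpha=1-2\varepsilon$, $\beta=\varepsilon$ and
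$$p(y,s)=s\cdot\min\Big\{1,\frac{1-y}{\varepsilon(1-s)}\Big\}.$$
Only the last $\varepsilon(1-s)$ of the columns lag behind $s$. In them, $\dot p\le1/(1-s)$. Products therefore open at rate $(1-s)^2+O(\varepsilon)$. They close at rate $O(1)$, with a portion $2\varepsilon$ left. So we may take $\omega=(1-s)^2+O(\varepsilon)$.

In the unfinished columns that do not lag, trailing blocks host at rate $\alpha$ and blocks of $U$ at rate $\varepsilon$. Blocks of $L$ below row $s$ also host at rate $\varepsilon$.

Now consider a block $(i,k)$ of $L$ with $\varepsilon\le i<s$. It is a short operand whenever a lagging column passes level $i$. The column at that level is $y=1-\varepsilon i(1-s)/s$, which moves at speed $\varepsilon i/s^2\ge\varepsilon^2$. So this block hosts at rate at least $\varepsilon^3$.

We may thus take $\lambda=\varepsilon^3$ and $D=s^2/2+2\varepsilon$. For large $c$, Lemma 6 applies and gives
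$$\kappa_{\rm piv}(c)\le\frac23+\frac1c\Big(\int_0^1\frac{s^2(1-s)^2}2\,ds+O(\varepsilon)\Big)=\frac23+\frac{1+O(c^{-1/4})}{60c}.$$
Together with (1), this completes Theorem 1(b).

### 5.5 I/O Cost without Pivoting

Rows may now lag as well. Use the hook rule, and let $h$ be a polynomial with $h(0)=0$ and $0<h'\le\frac14$ on $[0,1]$. Define
$$u=\frac{1-y}{1-s},\qquad p(y,s)=h(s)+u^2\big(s-h(s)\big).$$

**Intuition.** *The unfinished lines are spread over all levels between $h(s)$ and $s$. As they advance, they keep the finished factors busy outside a corner of side about $h(s)$.*

Direct calculation gives
$$\dot p=h'+u^2(1-h')+\frac{2u^2(s-h)}{1-s}\ \ge\ \max\{h',u^2\},$$
$$y-p=(1-u)\big(1+us-(1+u)h\big)\ \ge\ \frac{1-u}2 .$$
There are three kinds of blocks.

1. An unfinished block hosts at rate $\alpha\dot p\ge\alpha h'$.
2. A final block on a line $y>s$ hosts as a long operand, at rate at least $\gamma(y-p)+(1-\alpha-\beta-\gamma)\dot p$.
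3. A block on a line $x\in(h,s)$ hosts as a short operand whenever a later line passes level $x$. The line at that level is $y=1-(1-s)u$, where $u=\sqrt{(x-h)/(s-h)}$. This $u$ decreases with $s$, so $dy/ds\ge u$. Hence, for any $u_0>0$, the rate is at least $\beta u_0$ when $x\ge h+u_0^2s$.

We take $D=(h+u_0^2s)^2$. Products open at rate $2\int_s^1\dot p\,(y-p)\,dy$ and close at rate $2\int_s^1\dot p\,p\,dy$.

**Separation from pivoting.** Let $c\ge16$, $h=3s/c$, $u_0=3/c$, $\alpha=\beta=\frac13$ and $\gamma=0$. All three rates are at least $\lambda=1/c$. Moreover,
$$\int_s^1\dot p\,dy=\frac{(1-s)(1+2h')+2s(1-h')}3\le\frac23 .$$
The work rate is therefore $\frac23\int_s^1\dot p\,(y+p)\,dy\le\frac89$, and Lemma 6 applies with $\omega=\frac89$. Since $(1-z)^{-1/2}-1\le\frac9{16}z$ for $0\le z\le\frac1{16}$, we get
$$\kappa_{\rm LU}(c)\le\frac23+\frac{3(1+3/c)^2}{c^3}<\frac23+\frac1{60c}\le\kappa_{\rm piv}(c).$$

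**The sharp coefficient.** Let $\Omega(s)=(5s+4s^2+s^3)/30$. Then $\Omega(1)=\frac13$ and $\frac16\le\Omega'<1$. For large $c$, put
$$\varepsilon=\frac1{\lfloor c^{1/4}\rfloor},\quad\mu=\frac{1+C\varepsilon}c,\quad h=\mu\Omega,\quad u_0=\frac\mu\varepsilon,\quad\alpha=1-3\varepsilon,\quad\beta=\gamma=\varepsilon .$$
The absolute constant $C$ is chosen below.

The second rate is at least $\varepsilon(\frac{1-u}2+u^2)\ge\varepsilon/3\ge\mu$, and the third is at least $\mu$. So we may take $\lambda=(1-3\varepsilon)\mu\Omega'$.

The opening rate is minus the derivative, with respect to $s$, of
$$\int_s^1(y-p)^2dy=(1-s)\int_0^1(1-u)^2\big(1+us-(1+u)h\big)^2du .$$
This is a polynomial in $s$ and $h$, and it equals $\frac13-\Omega(s)$ at $h=0$. So the opening rate is $\Omega'+O(\mu)$. All other portions add $O(\varepsilon)$ to the work rate, because $\int_s^1\dot p\,dy\le3$.

We may therefore take $\omega=(1+C_0\varepsilon)\Omega'$, where $C_0$ is independent of $C$ once $\mu\le\varepsilon$. With $C=C_0+4$, we have $\lambda>\omega/(c-1)$ for large $c$.

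Finally, $D=c^{-2}(\Omega^2+O(\varepsilon))$. Lemma 6 gives
$$\kappa_{\rm LU}(c)\le\frac23+\frac1{c^3}\Big(\int_0^1\Omega^2\,\Omega'\,ds+O(\varepsilon)\Big)=\frac23+\frac{1+O(c^{-1/4})}{81c^3}.$$
Together with Lemma 3, this completes Theorem 1(c).

### 5.6 Cholesky Factorization

We use right-looking elimination with panels of width $\delta N$. By (2), factoring all panels takes time $O(\delta)$ and costs $O(\sqrt\delta)$.

Consider the update of a trailing triangle of order $xN$, and put $D=1-x^2$. Choose a rational $r=r_1/r_2>1$ slightly below $(c-D)/x^2$. Let $q$ be the largest prime with $r(q^2+q)\le P$, so that $q\sim\sqrt{P/r}$.

We use triangle blocks [3] built from an affine plane, as in [6]. Split the indices into $q^2$ nearly equal groups, one for each point of the affine plane of order $q$. Each of the $q^2+q$ lines of the plane contains $a\sim xN/q$ indices. Assign each entry of the triangle to a line that contains both of its indices.

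Cut the panel into $r_1$ slices. List the pairs (line, slice) line by line, and deal them cyclically into $r_2$ rounds. Every round contains every line and at most $P$ pairs. Give each pair its own processor, and spread the finished entries evenly. A processor then stores $(1+o(1))(rx^2+D)N^2/(2P)<M$ words.

For each column of its slice, a processor receives $a$ words and executes at most $(1+o(1))a^2/2$ updates. The update therefore takes time $\delta x^2/2+o(1)$ and $(1+o(1))\delta Na/r$ words per processor. As $r$ approaches its upper limit, the cost approaches
$$\frac{\delta x^2}{\sqrt2\,\sqrt{1-D/c}}.$$
Summing over the panels and letting $\delta\to0$ gives time $1/6$ and cost $R(c)/(2\sqrt2)$. This completes the proof of Theorem 1. ∎

## 6 Related Work

**Lower bounds.** Cutting a computation into segments goes back to Hong and Kung [7], and the use of Loomis–Whitney to Irony, Toledo and Tiskin [8]. Smith et al. [9] found the tight constant for matrix multiplication. The LU constant $2/3$ appears in [1, 2]. Beaumont et al. [3] showed that the Cholesky constant $1/3$ in [1] overlooks symmetric reuse, and that the sequential optimum is $1/(3\sqrt2)$. Our mirroring is a version, for whole schedules, of the symmetric Loomis–Whitney argument used in [6]. Dinh et al. [10] use entropy inequalities for sparse matrix multiplication. To our knowledge, no earlier bound improves the memory-dependent constants of LU or Cholesky by charging for stored factors.

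**Trade-offs.** Papadimitriou and Ullman [11] and Solomonik et al. [12] derive trade-offs between communication, time and synchronization from dependencies. Their results concern orders of magnitude. Tang [13] disputes parts of the cost analysis of COnfLUX and remarks that dividing a sequential bound by $P$ need not be tight. Our proofs do not rely on that cost analysis.

**Algorithms.** The 2.5D LU algorithm is due to Solomonik and Demmel [14]. Keeping any one of the three matrices stationary is a standard technique in parallel matrix multiplication [15]. Our schedules run all three variants at once and shape the front so that each has enough work. Symmetric distributions for parallel Cholesky were introduced in [16].

## 7 Conclusions

Under perfect speedup and bounded replication, the loss described in [1] is real, but its size depends on the permitted order of updates. With minimal memory, the constant $1$ is optimal for right-looking LU, while postponing half of each product lowers it to $\pi/4$. As memory grows, the unavoidable penalty decays like $1/c$ for pivoting LU and for Cholesky, and like $1/c^3$ for LU without pivoting.

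We have not determined $\kappa_{\rm LU}$ or $\kappa_{\rm piv}$ exactly at any fixed $c$, nor the coefficient of $1/c$ for Cholesky. The schedules are asymptotic constructions: we have not implemented them or optimized their latency and lower-order terms.
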